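\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\N{\mathcal{N}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\br{\mathbf{r}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\Uopt{U_{\mathrm{opt}}}

\begin{document}

\title{Fair Worker Selection When Workers Can Hurt:\\ A Cube-Root Law for Multi-Round Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Federated Learning server that promises each worker a share of the training rounds can no longer exclude the workers who harm the model. Li, Liu, and Ji modeled fair selection of at most $k$ out of $n$ workers per round as a multi-round submodular maximization problem. They obtained a $(1-1/e)$-approximation under the assumption that adding a worker never lowers the utility. We determine what can be achieved without this assumption. Suppose that the utility is nonnegative and submodular and that no promised share exceeds $1-\delta$. Then the best approximation ratio attainable with polynomially many value queries is $\max\{n^{-1/3},k^{-1/2},\delta\}$, up to factors polylogarithmic in $n$. For unrestricted shares and budgets, the answer is therefore $\widetilde\Theta(n^{-1/3})$. Our algorithms run in polynomial time and satisfy the cardinality and fairness constraints exactly. The matching impossibility result holds even when the promises take up less than half of the capacity and the algorithm may select $2k$ workers per round.
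\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server can involve only a limited number of workers in each training task, and workers who are seldom chosen have little reason to stay. Li, Liu, and Ji~\cite{LLJ} proposed to promise each worker $u$ a fraction $r_u$ of the rounds, and to maximize the time-average utility of the selected sets subject to these promises. They called this problem MMSM-CF, for multi-round monotone submodular maximization with cardinality and fairness constraints, and gave a $(1-1/e)$-approximation.

Monotonicity means that the only cost of keeping a promise is the slot that it occupies. However, a worker with mislabeled or skewed data can lower the accuracy of a model, and whether it does so may depend on the other participants. These are the workers that a server would most like to leave out. It is thus natural to ask: \emph{how well can fair worker selection be approximated when workers can hurt?}

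Each difficulty alone costs only a constant factor, since without fairness a non-monotone utility admits a $0.401$-approximation~\cite{BuF}. The multi-round setting even offers a way to handle both, namely to gather the harmful workers in a few sacrificed rounds. This remedy fails for workers whose requirement is close to one. Such workers are rarely absent, and the server must discover which of them should be absent together and who should replace them. We show that this search costs a polynomial factor, and we identify the exponent. Our contributions are the following.

\begin{itemize}
\item We design a Fair Layered Greedy algorithm (FairLG) with ratio $\widetilde\Omega(\max\{n^{-1/3},k^{-1/2}\})$ for every nonnegative submodular utility and every feasible requirement (Theorem~\ref{thm:main}). We know of no earlier guarantee for this problem that is independent of the requirement. A simpler algorithm, FairCap, has ratio $\Omega(\delta)$ when all requirements are at most $1-\delta$ (Theorem~\ref{thm:cap}).

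\item We prove that the better of the two algorithms is optimal in $n$, $k$, and $\delta$ simultaneously, up to polylogarithmic factors (Theorem~\ref{thm:hard} and Corollary~\ref{cor:tight}). The bound concerns the number of value queries and needs no complexity assumption.

\item Along the way, we determine up to the same factors how much of a non-monotone submodular function can be retained, under a cardinality constraint, when an added linear term must be retained in full (Theorem~\ref{thm:price}). It was known that a constant fraction is impossible under matroid constraints~\cite{Qi}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the problem. Sections~\ref{sec:alg} and~\ref{sec:hard} present the algorithms and the impossibility result. Section~\ref{sec:conc} concludes, and the Appendix contains the proofs.

\section{Related Work}\label{sec:related}

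\textbf{Long-term Fairness:} Tang, Yuan, and Mensah-Boateng~\cite{TYM} obtained the ratio $1-1/e$ for monotone utilities under expected quotas on overlapping groups. They apply the ellipsoid method to the dual linear program with an approximate separation oracle, and Tang and Yuan~\cite{TY} developed this into a general framework. We use the same reduction. Our task is to construct the oracle for non-monotone utilities.

\smallskip
\textbf{Non-monotone Fair Selection:} El Halabi et al.~\cite{ETNV} studied the selection of one set with bounds on each group, and showed that the ratio degrades as the lower bounds approach the group sizes. They also allow fairness in expectation, but their benchmark remains the best single fair set. Maximization of the multilinear extension over a general polytope shows a similar degradation~\cite{MF}. Our benchmark is the best fair \emph{distribution}, which may correlate the workers arbitrarily and need not contain any set that is fair by itself.

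\smallskip
\textbf{Submodular Plus Linear Objectives:} A set $S$ is an $(\alpha,\beta)$-approximation for $f+\lambda$, with $\lambda$ linear, if $f(S)+\lambda(S)\ge\alpha f(O)+\beta\lambda(O)$ for all feasible $O$. Our reduction needs $\beta=1$. For monotone $f$, essentially $(1-1/e,1)$ is achievable~\cite{SVW}. Bodek and Feldman~\cite{BoF} and Qi~\cite{Qi} treated non-monotone $f$. Qi's work is the closest to ours. For a matroid constraint and nonnegative $\lambda$, he gives algorithms whose $\alpha$ vanishes as $\beta\to1$, and he excludes every constant $\alpha>0$ at $\beta=1$. These results do not determine the dependence on the instance size.

\smallskip
\textbf{Techniques:} Our hard instance starts from the directed-cut example that Vondr\'ak~\cite{V} used for matroid bases, and it follows the hidden-partition method of~\cite{FMV,V}. The general theorem in~\cite{V} concerns constant gaps, so we construct an explicit function that hides a polynomial gap. Making a function monotone by minimizing over supersets is classical~\cite{L}. Substitutes within two groups and complements across them were studied by Sun and Yang~\cite{SY}. Taking the best of three procedures to obtain a cube root follows the pattern of Feige, Kortsarz, and Peleg~\cite{FKP} for the dense $k$-subgraph problem.

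\section{System Model and Problem Formulation}\label{sec:model}

Let $\N$ be a set of $n$ workers, let $1\le k\le n$, and let $\N_k=\{S\subseteq\N:|S|\le k\}$. The utility $f:2^{\N}\to\mathbb{R}_+$ is submodular but need not be monotone. Its multilinear extension $F(\by)$ is the expected utility when each worker $u$ is included independently with probability $y_u$. We write $\lambda(S)=\sum_{u\in S}\lambda_u$ for a vector $\lambda$, and $\phi(Y\mid X)=\phi(X\cup Y)-\phi(X)$ for a set function $\phi$. The symbol $\triangle$ denotes symmetric difference.

As in~\cite{LLJ}, the server chooses $S_1,S_2,\ldots\in\N_k$ to maximize $\liminf_T\frac1T\sum_{t\le T}\E[f(S_t)]$, subject to $\liminf_T\frac1T\sum_{t\le T}\PP\{u\in S_t\}\ge r_u$ for every $u$. A requirement $\br\in[0,1]^{\N}$ is feasible exactly when $\sum_u r_u\le k$, which we assume. The optimal utility is
\begin{equation}\label{eq:lp}
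\Uopt=\max\Big\{\sum_{S\in\N_k}q_Sf(S)\;:\;\sum_{S\ni u}q_S\ge r_u\ \ \forall u,\quad \sum_{S\in\N_k}q_S=1,\quad \mathbf q\ge0\Big\}.
\end{equation}
Indeed, every limit point of the expected empirical distributions of a fair schedule is feasible in~\eqref{eq:lp}. Conversely, independent draws from a feasible $\mathbf q$ form a fair schedule. We call such a $\mathbf q$ a \emph{fair policy}.

An algorithm may query $f$ on any subset of $\N$. We count its total number of queries, because even one query per round would eventually exhaust $\N_k$. The requirements and the values of $f$ are rational, and polynomial time refers to $n$ and a given bound on their bit length. ``With high probability'' means that the failure probability can be reduced to any $\varepsilon>0$ at a cost polynomial in $\log(1/\varepsilon)$.

We use four standard facts.
\begin{itemize}
\item[(F1)] For a nonnegative submodular function, a uniformly random subset of the ground set has expected value at least a quarter of the maximum~\cite{FMV}.
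\item[(F2)] Given $\by$ with coordinates in $[0,1]$ and sum $k$, randomized pipage rounding returns a $k$-set $S$ with marginals $\by$ and $\E[f(S)]\ge F(\by)$, for every submodular $f$~\cite{CCPV}. This is the procedure \textsc{DepRounding} of~\cite{LLJ}.
\item[(F3)] A submodular function can be minimized in polynomial time~\cite{GLS}.
\item[(F4)] Let $\phi$ be nonnegative, monotone, and submodular, with multilinear extension $\Phi$. Then $\phi$ is subadditive, and $s$ greedy steps achieve at least half the value of the best $s$-set~\cite{NWF}. Since greedy increments are nonincreasing, $s$ greedy steps inside a set $A$ achieve at least $(s/|A|)\phi(A)$. Moreover, $\Phi(t\mathbf 1_A)\ge(1-t)\phi(\emptyset)+t\phi(A)$ for $t\in[0,1]$, and every random set $R$ with marginals $\by$ has $\E[\phi(R)]\le2\Phi(\by)$~\cite{CCPV07}.
\end{itemize}

\section{Approximation with Exact Fairness Guarantees}\label{sec:alg}

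Throughout, $J$ is the smallest even integer with $2^J\ge4k$, and
\begin{equation}\label{eq:const}
K=J+3=O(\log 2k),\qquad \eta=\max\big\{(128Kn)^{-1/3},\,(64Kk)^{-1/2}\big\},\qquad \gamma=\frac{\eta}{320K^2}.
\end{equation}

\subsection{Price-based Reformulation}

The dual of~\eqref{eq:lp} assigns a price $\lambda_u$ to each worker. The \emph{pricing problem} is to find, for given $\lambda$, a set $S\in\N_k$ such that
\begin{equation}\label{eq:price}
f(S)+\lambda(S)\ge\gamma f(O)+\lambda(O)\qquad\text{for all }O\in\N_k.
\end{equation}
Add $k$ dummy workers that have price zero and do not affect $f$. We may then restrict attention to sets of size exactly $k$. Let $H$ consist of the $k$ workers with the highest prices, and let $L$ consist of the other $n$. We call $L$ and $H$ the two \emph{sides}. Define
\[
c_u=\Big|\lambda_u-\min_{v\in H}\lambda_v\Big|,\qquad g(X)=f(H\triangle X).
\]
Thus $X$ records who joins $H$ and who leaves it. Call $X$ \emph{balanced} if $|X\cap L|=|X\cap H|$. The $k$-sets are exactly the sets $H\triangle X$ with $X$ balanced, and for these $\lambda(H\triangle X)=\lambda(H)-c(X)$. Hence~\eqref{eq:price} asks for a balanced $Y$ with
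\begin{equation}\label{eq:flip}
g(Y)-c(Y)\ge\gamma g(O)-c(O)\qquad\text{for all balanced }O.
\end{equation}

We next replace $g$ by a monotone function. Let $g^*(X)=\max_{Y\subseteq X}g(Y)$. For $A\subseteq L$ and $B\subseteq H$, we abbreviate $h(A\cup B)$ to $h(A,B)$.

\begin{lemma}\label{lem:sur}
For any partition of the workers into $L$ and $H$, one can construct a function $h$, evaluable in polynomial time, that has the following properties with high probability.
\begin{itemize}
\item[(a)] $h$ is monotone, and $g^*(X)/8\le h(X)\le g^*(X)$ for all $X$.
\item[(b)] $h(\cdot,B)$ and $h(A,\cdot)$ are submodular for all $A\subseteq L$ and $B\subseteq H$.
\item[(c)] If $Y$ lies on one side and $Z$ on the other, then $h(Y\mid X)\le h(Y\mid X\cup Z)$ for all $X$.
\end{itemize}
Moreover, if $|H|=k$ and $X$ is balanced, one can find in polynomial time a balanced $Y\subseteq X$ that satisfies $g(Y)\ge h(X)/8$ with high probability.
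\end{lemma}

The function $h$ is not submodular in general. By (c), a departure can make an arrival more valuable, so the two sides must be coordinated.

\subsection{FairLG}

\subsubsection{Algorithm Design}
The following subroutine coordinates the sides while ignoring balance. It maintains nested sets $X_0\subseteq\dots\subseteq X_J$, which test the two sides alternately.

\medskip
\noindent\textsc{LayeredGreedy}$(L',H',\theta)$, for $L'\subseteq L$, $H'\subseteq H$, and $\theta>0$:
\begin{enumerate}
\item Let $W_j=L'$ for even $j$ and $W_j=H'$ for odd $j$. Set $X_0=\dots=X_{J-1}=\emptyset$ and $X_J=H'$.
\item While there are $j\in\{0,\dots,J\}$ and $u\in W_j\setminus X_j$ with $h(\{u\}\mid X_j)>8\theta$, add $u$ to every $X_i$ with $i\ge j-1$.
\item Return the set $X\in\{\emptyset,X_0,\dots,X_J\}$ that maximizes $h(X)-\theta|X|$.
\end{enumerate}

\begin{lemma}\label{lem:layer}
\textsc{LayeredGreedy} runs in polynomial time. For every nonempty $O\subseteq L'\cup H'$, its output satisfies
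\[
h(X)-\theta|X|\ge h(O)/4-K\theta|O|.
\]
\end{lemma}

The output may be much larger than $O$, but in that case its value is proportionally large. This is useful when the target set has similar numbers of workers in $L'$ and $H'$. Two ordinary greedy procedures cover the remaining cases.

\begin{lemma}\label{lem:three}
Let $L'\subseteq L$ and $H'\subseteq H$, and let $1\le a\le\min\{k,|L'|\}$ and $1\le b\le|H'|$. Let $v$ be the maximum of $h(A,B)$ over $A\subseteq L'$ and $B\subseteq H'$ with $|A|=a$ and $|B|=b$. One can compute in polynomial time a list of pairs $A\subseteq L'$, $B\subseteq H'$, each with a number $t\ge1$ such that either
\begin{itemize}
\item[(i)] $|A|\le a$, $|B|\le b$, and $t=1$, or
\item[(ii)] $|A|=|B|=t\min\{a,b\}$.
\end{itemize}
At least one pair in the list satisfies $h(A,B)\ge t\eta v$.
\end{lemma}

To apply this lemma, we group the workers by cost. Let $I=\lceil\log_2k\rceil$. Given $\kappa\ge0$, class $i\in\{0,\dots,I-1\}$ of a side contains its workers with $2^{-i-1}\kappa<c_u\le2^{-i}\kappa$. Class $I$ contains those with $c_u\le2^{-I}\kappa$. Each side has at most $K$ classes.

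\medskip
\noindent\textsc{Price}$(\lambda)$:
\begin{enumerate}
\item Form $H$, $L$, $c$, $g$, and $h$.
\item Compute the list of Lemma~\ref{lem:three} for every $\kappa$ among the costs $c_u$, every pair of classes $L'\subseteq L$, $H'\subseteq H$, and all admissible $a,b$.
\item Balance each listed pair by adding the cheapest unused workers of its shorter side. Extract a balanced subset $Y$ by Lemma~\ref{lem:sur}.
\item Among these sets $Y$ and $\emptyset$, choose one that maximizes $g(Y)-c(Y)$. Return $H\triangle Y$ without its dummy workers.
\end{enumerate}
\medskip

FairLG runs the ellipsoid method on the dual of~\eqref{eq:lp}, using \textsc{Price} to generate cuts. It then solves~\eqref{eq:lp} restricted to the sets generated and the support of one initial fair policy. The details are in Appendix~\ref{app:main}.

\subsubsection{Performance of FairLG}

\begin{theorem}\label{thm:price}
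For every rational price vector $\lambda$, \textsc{Price} runs in polynomial time and returns a set $S\in\N_k$ that satisfies~\eqref{eq:price} with high probability.
\end{theorem}

The proof restricts the competing set to one class on each side, which loses a factor $K^2$. Within these classes, cost is controlled by cardinality, so Lemma~\ref{lem:three} applies.

\begin{theorem}\label{thm:main}
For every nonnegative submodular $f$ and every feasible $\br$, FairLG runs in polynomial time and returns a fair policy supported on at most $n+1$ sets. With high probability, its utility is at least
\[
\frac\gamma2\,\Uopt=\Omega\left(\max\left\{\frac{1}{n^{1/3}\log^{7/3}(2k)},\ \frac1{k^{1/2}\log^{5/2}(2k)}\right\}\right)\Uopt .
\]
\end{theorem}

\textbf{Remark:} The policy is fair for every outcome of the algorithm's random choices. Only the utility guarantee is probabilistic. All queries are made before the first round.

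\subsection{FairCap}

When every worker may be absent for a fraction $\delta$ of the rounds, there is a simpler method. FairCap puts the workers with $r_u>1/2$ on one side. It chooses marginals for the other workers as if this entire side could be absent, and caps these marginals at $1/2$. In each round it applies pipage rounding. Appendix~\ref{app:cap} gives the full specification.

\begin{theorem}\label{thm:cap}
Suppose that $r_u\le1-\delta$ for all $u$, where $0<\delta\le1/2$. In polynomial time, FairCap produces a sampler for a fair policy. With high probability, the utility of this policy is at least $\delta\,\Uopt/128$.
\end{theorem}

\section{A Matching Impossibility Result}\label{sec:hard}

\subsection{Instance Design}

Fix integers $d\ge2$ and $p\ge1$. Let $\N=L\cup H$, where $L$ is partitioned into blocks $L_1,\dots,L_d$ of size $d^2p$, and $H$ into blocks $H_1,\dots,H_d$ of size $dp$. The algorithm knows $L$ and $H$, but the two partitions are uniformly random and hidden. Set
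\begin{equation}\label{eq:param}
n=(d+1)d^2p,\qquad k=(2d-1)dp,\qquad r_u=\begin{cases}1-1/d,&u\in H,\\ 0,&u\in L.\end{cases}
\end{equation}
Note that $\sum_ur_u<k/2$. For $S\subseteq\N$, define
\[
a_i=\frac{|S\cap L_i|}{|L_i|},\qquad b_i=\frac{|H_i\setminus S|}{|H_i|},\qquad x=1+\sum_ia_i,\qquad y=1+\sum_ib_i .
\]
The numbers $x,y\in[1,d+1]$ do not depend on the partitions.

We start from the utility $\sum_ia_ib_i$, under which $L_i$ is useful only when $H_i$ is absent. To hide the blocks, let
\[
\omega(z)=\begin{cases}3/2-z,&0\le z\le1,\\ (2-z)^2/2,&1\le z\le2,\\ 0,&z\ge2,\end{cases}
\qquad \rho(a,P)=P\,\omega(a/P),\qquad \Gamma=3+2\ln(d+1),
\]
and define
\begin{equation}\label{eq:hard}
f(S)=\sum_{i=1}^d\Big[a_ib_i-\rho\Big(a_i,\frac{2x}d\Big)\rho\Big(b_i,\frac{2y}d\Big)\Big]+\frac{13}{d}\,xy\,(\Gamma-\ln x-\ln y).
\end{equation}
Call $S$ \emph{typical} if $a_i\le2x/d$ and $b_i\le2y/d$ for all $i$. On typical sets, the subtracted products cancel all dependence on the partitions. The last term restores submodularity.

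\begin{lemma}\label{lem:hard}
The function~\eqref{eq:hard} is submodular and satisfies
\begin{equation}\label{eq:sand}
\sum_ia_ib_i\le f(S)\le\sum_ia_ib_i+\frac{13\Gamma xy}{d}.
\end{equation}
There is a function $f_0(x,y)\le13\Gamma xy/d$, independent of the partitions, such that $f(S)=f_0(x,y)$ for every typical $S$.
\end{lemma}

\subsection{Performance of Arbitrary Algorithms}

\begin{theorem}\label{thm:hard}
Every instance above has $\Uopt\ge1$. Suppose that a randomized algorithm makes at most $Q$ queries and outputs a set $S$ with $|S|\le2k$ and $\PP\{u\in S\}\ge1-2/d$ for all $u\in H$. Then, on average over the partitions,
\[
\E[f(S)]\le\frac{195\,\Gamma}{d}+8d(Q+1)e^{-p/3}.
\]
\end{theorem}

The algorithm is unlikely ever to see an atypical set. The cardinality constraint then bounds $x$, and fairness bounds the mean of $y$. The blocks of $L$ are $d$ times larger than those of $H$, so that $x$ stays bounded even when all of $H$ is absent. This is why $n$ grows as $d^3$.

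Drawing $S$ from a fair policy gives our main conclusion.

\begin{corollary}\label{cor:tight}
Let $k\le n$ and $0\le\delta\le1/2$. Consider all instances with a nonnegative submodular utility, at most $n$ workers, budget at most $k$, and requirements at most $1-\delta$. The best approximation ratio achievable with $\mathrm{poly}(n)$ queries is
\[
\max\{n^{-1/3},\,k^{-1/2},\,\delta\}
\]
up to factors polylogarithmic in $n$. In terms of $n$ alone, it lies between $\Omega(n^{-1/3}\log^{-7/3}n)$ and $O(n^{-1/3}\log^{5/3}n)$.
\end{corollary}

\textbf{Remark:} The reduction behind Theorem~\ref{thm:main} works for any pricing procedure, so $\gamma$ in Theorem~\ref{thm:price} is also optimal up to polylogarithmic factors. Theorem~\ref{thm:hard} further covers the $\alpha$-fair schedules of~\cite{LLJ}, in which worker $u$ has selection fraction at least $r_u-T^{-\alpha}$ after $T$ rounds. For $T\ge d^{1/\alpha}$, let $S$ be the set of a uniformly random round, and count observed utilities as queries. The benchmark is unaffected, since cycling through the sets $(H\setminus H_i)\cup L_i$ is $1$-fair and has utility at least one.

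\section{Conclusion}\label{sec:conc}

We studied fair worker selection with utilities that need not be monotone and determined its approximability up to polylogarithmic factors. A constant ratio survives when all requirements are bounded away from one. In general, the ratio falls to $\widetilde\Theta(n^{-1/3})$. The exact logarithmic factors remain open. In addition, FairLG relies on the ellipsoid method and on submodular minimization, so a practical algorithm with the same guarantee would be of interest.

\begin{thebibliography}{99}
\bibitem{LLJ} F. Li, J. Liu, and B. Ji, ``Federated learning with fair worker selection: A multi-round submodular maximization approach,'' arXiv:2107.11728, 2021.
\bibitem{BuF} N. Buchbinder and M. Feldman, ``Constrained submodular maximization via new bounds for DR-submodular functions,'' in \emph{Proc. STOC}, 2024.
\bibitem{Qi} B. Qi, ``On maximizing sums of non-monotone submodular and linear functions,'' arXiv:2205.15874, 2022.
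\bibitem{TYM} S. Tang, J. Yuan, and T. Mensah-Boateng, ``Achieving long-term fairness in submodular maximization through randomization,'' arXiv:2304.04700, 2023.
\bibitem{TY} S. Tang and J. Yuan, ``Beyond submodularity: A unified framework of randomized set selection with group fairness constraints,'' arXiv:2304.06596, 2023.
\bibitem{ETNV} M. El Halabi, J. Tarnawski, A. Norouzi-Fard, and T.-D. Vuong, ``Fairness in submodular maximization over a matroid constraint,'' arXiv:2312.14299.
\bibitem{MF} L. Mualem and M. Feldman, ``Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{SVW} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{BoF} K. Bodek and M. Feldman, ``Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case,'' arXiv:2204.03412, 2022.
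\bibitem{V} J. Vondr\'ak, ``Symmetry and approximability of submodular maximization problems,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{FMV} U. Feige, V. Mirrokni, and J. Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{L} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{SY} N. Sun and Z. Yang, ``Equilibria and indivisibilities: Gross substitutes and complements,'' \emph{Econometrica}, vol. 74, 2006.
\bibitem{FKP} U. Feige, G. Kortsarz, and D. Peleg, ``The dense $k$-subgraph problem,'' \emph{Algorithmica}, vol. 29, 2001.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
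\bibitem{NWF} G. Nemhauser, L. Wolsey, and M. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' \emph{Math. Program.}, vol. 14, 1978.
\bibitem{CCPV07} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a submodular set function subject to a matroid constraint,'' in \emph{Proc. IPCO}, 2007.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:sur}}
\begin{proof}
Draw independent uniformly random subsets $M_1,\dots,M_m$ of $L\cup H$, and define
\[
\bar g(X)=\frac1m\sum_{i=1}^mg(X\cap M_i),\qquad h(X)=\min_{Z\supseteq X}\bar g(Z).
\]
For a uniformly random $M$, the set $H\triangle(X\cap M)$ is the union of $H\setminus X$ and a uniformly random subset of $X$. Hence (F1) gives
\begin{equation}\label{eq:quarter}
\E[g(X\cap M)]\ge g^*(X)/4 .
\end{equation}
Each $g(X\cap M_i)$ lies in $[0,g^*(X)]$. By Hoeffding's inequality and a union bound over at most $4^n$ sets, $\bar g\ge g^*/8$ everywhere with probability at least $1-4^ne^{-m/32}$. Thus $m=O(n+\log(1/\varepsilon))$ suffices. Since $g^*$ is monotone, it follows that $g^*/8\le h\le\bar g\le g^*$. The function $h$ is monotone by definition, which proves (a).

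Let $\sqcup$ act as union on $L$ and intersection on $H$, and let $\sqcap$ act as intersection on $L$ and union on $H$. Submodularity of $f$ says that
\begin{equation}\label{eq:lattice}
g(X)+g(X')\ge g(X\sqcup X')+g(X\sqcap X').
\end{equation}
Both operations commute with intersection by $M_i$, so $\bar g$ also satisfies~\eqref{eq:lattice}. Equivalently, $S\mapsto\bar g(H\triangle S)$ is submodular. Evaluating $h(X)$ means minimizing this function with the membership of the workers in $X$ fixed, which takes polynomial time by (F3).

Let $Z\supseteq X$ and $Z'\supseteq X'$ attain $h(X)$ and $h(X')$. Then $Z\sqcup Z'\supseteq X\sqcup X'$ and $Z\sqcap Z'\supseteq X\sqcap X'$, so
\[
h(X)+h(X')\ge\bar g(Z\sqcup Z')+\bar g(Z\sqcap Z')\ge h(X\sqcup X')+h(X\sqcap X').
\]
Taking $X$ and $X'$ that agree on one side gives (b). For $A\subseteq A'$ and $B\subseteq B'$, the same inequality gives $h(A',B')+h(A,B)\ge h(A',B)+h(A,B')$, which is (c).

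Finally, let $|H|=k$ and let $X$ be balanced. The vector equal to $1/2$ on $X$, to $1$ on $H\setminus X$, and to $0$ elsewhere has sum $k$. Round it to a $k$-set $S$ by (F2), and put $Y=H\triangle S$. Then $Y$ is a balanced subset of $X$, and $\E[g(Y)]\ge g^*(X)/4$ by~\eqref{eq:quarter}. Since $g(Y)\le g^*(X)$, we have $g(Y)\ge g^*(X)/8\ge h(X)/8$ with probability at least $1/7$. Repeat the rounding and keep the best outcome.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}
\begin{proof}
Each iteration enlarges some $X_j$, so there are at most $2n(J+1)$ iterations. The sets remain nested, and they satisfy
\begin{equation}\label{eq:inv}
X_{j+1}\setminus X_j\subseteq W_j\qquad(0\le j<J).
\end{equation}
This holds initially because $W_{J-1}=H'$. After an iteration with the pair $(j,u)$, the first set containing $u$ is $X_{\max\{j-1,0\}}$. If $j\ge2$, then $u\in W_j=W_{j-2}$, so~\eqref{eq:inv} is preserved.

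We first bound $h(O)$ at termination. Let $D_j=h(O\mid X_j)$ and $O_j=O\cap W_j$. By Lemma~\ref{lem:sur}(b) and the stopping rule, $h(O_j\mid X_j)\le8\theta|O_j|$. For $j<J$,
\begin{align*}
D_j&=h(O_j\mid X_j)+h(O\setminus O_j\mid X_j\cup O_j)\\
&\le8\theta|O_j|+h(O\setminus O_j\mid X_{j+1}\cup O_j)\\
&\le8\theta|O_j|+D_{j+1}.
\end{align*}
The first inequality uses~\eqref{eq:inv} and Lemma~\ref{lem:sur}(c), and the second uses monotonicity. Since $H'\subseteq X_J$ and $W_J=L'$, we also have $D_J\le8\theta|O_J|$. Each worker of $O$ belongs to at most $J/2+1$ of the sets $O_j$. Therefore
\begin{equation}\label{eq:chain}
h(O)\le h(X_0)+D_0\le h(X_0)+(4J+8)\theta|O|.
\end{equation}

Next, consider the potential $\Psi=\sum_{j=0}^J2^{-j}\big(h(X_j)-2\theta|X_j|\big)$. Initially $\Psi\ge-2\theta k2^{-J}\ge-\theta/2$. An iteration with index $j$ raises $2^{-j}h(X_j)$ by more than $8\theta2^{-j}$ and lowers no $h(X_i)$. It raises the subtracted terms by at most $2\theta\sum_{i\ge j-1}2^{-i}=8\theta2^{-j}$. Hence $\Psi$ never decreases, and at termination
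\[
\sum_j2^{-j}\big(h(X_j)-\theta|X_j|\big)=\frac\Psi2+\frac12\sum_j2^{-j}h(X_j)\ge\frac{h(X_0)}2-\frac\theta4 .
\]
The weights sum to at most $2$, and the candidate $\emptyset$ has nonnegative value. So the output satisfies $h(X)-\theta|X|\ge h(X_0)/4-\theta/8$. By~\eqref{eq:chain} and $|O|\ge1$, this is at least $h(O)/4-(J+3)\theta|O|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}
\begin{proof}
We use Lemma~\ref{lem:sur}(a,b), the conclusion of Lemma~\ref{lem:layer}, and the bounds $|L'|,|H'|\le n$ and $a,b\le k$. All of these are symmetric in the two sides, so we may assume $a\ge b$. Let $(A^*,B^*)$ attain $v$. Subadditivity on each side gives
\begin{equation}\label{eq:range}
h(L',H')/n^2\le v\le h(L',H').
\end{equation}
If $v=0$, any pair of type (i) suffices. Otherwise, we construct three candidates, using (F4) throughout.

\emph{Candidate 1.} Choose a $b$-set $B\subseteq H'$ greedily for $h(L',\cdot)$. Since $h(L',B^*)\ge v$, we get $h(L',B)\ge v/2$. Then choose an $a$-set $A\subseteq L'$ greedily for $h(\cdot,B)$. This pair has type (i) and value at least $\eta_1v$, where $\eta_1=a/(2n)$.

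\emph{Candidate 2.} For each $w\in H'$, choose an $a$-set in $L'$ greedily for $h(\cdot,\{w\})$, and keep the best resulting pair. Some $w\in B^*$ has $h(A^*,\{w\})\ge v/b$. So this pair has type (i) and value at least $\eta_2v$, where $\eta_2=1/(2b)$.

\emph{Candidate 3.} Shrinking $A^*$ to $b$ workers shows that some set $O$ with $b$ workers on each side has $h(O)\ge bv/a$. By~\eqref{eq:range}, we can try $O(\log 2n)$ powers of two for $\theta$, one of which satisfies
\[
\frac{v}{32Ka}<\theta\le\frac v{16Ka}.
\]
For this $\theta$, Lemma~\ref{lem:layer} gives a set $X$ with
\[
h(X)\ge\theta|X|+\frac{bv}{4a}-2Kb\theta\ge\theta|X|+\frac{bv}{8a}\ge\theta(|X|+b).
\]
Let $s=\max\{|X\cap L'|,|X\cap H'|\}$ and $\nu=\min\{|L'|,|H'|\}\ge b$.

If $s\le\nu$, enlarge both parts of $X$, within $L'$ and $H'$, to size $s'=\max\{s,b\}$. If $s>\nu$, exactly one part has more than $\nu$ workers. Shrink that part greedily to size $s'=\nu$, which retains a fraction $\nu/s$ of the value, and then enlarge the other part to size $\nu$. In both cases we obtain $|A|=|B|=s'\ge b$ and $h(A,B)\ge\theta s'$. With $t=s'/b$, this pair has type (ii) and value at least $t\eta_3v$, where $\eta_3=b/(32Ka)$. The other values of $\theta$ also produce pairs of type (ii), and we list them all.

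Finally,
\[
\eta_1\eta_2\eta_3=\frac1{128Kn},\qquad \eta_2\eta_3=\frac1{64Ka}\ge\frac1{64Kk}.
\]
Thus $\max\{\eta_1,\eta_2,\eta_3\}\ge\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
There are at most $2nK^2k^2$ choices in Step~2, so the running time is polynomial. Step~3 is always possible because $a,b\le k=|H|\le|L|$. Assume that all uses of Lemma~\ref{lem:sur} succeed, and fix a balanced $O$. It suffices to show that some candidate $Y$ satisfies the inequality in~\eqref{eq:flip} for this $O$.

If $O=\emptyset$ or $c(O)\ge\gamma g(O)$, the candidate $\emptyset$ does so. Otherwise, take $\kappa=\max_{u\in O}c_u$. Both sides of $O$ are nonempty, and each splits into at most $K$ nonempty pieces by class. By subadditivity on each side, some classes $L'$ and $H'$, both meeting $O$, satisfy
\[
h(O\cap L',O\cap H')\ge\frac{h(O)}{K^2}\ge\frac{g(O)}{8K^2}.
\]
Put $a=|O\cap L'|$ and $b=|O\cap H'|$, and let $\tau$ and $\tau'$ be the upper cost thresholds of the two classes. If $L'$ is class $I$, then $a\tau\le\kappa\le c(O)$. Otherwise every worker in $L'$ costs more than $\tau/2$. In either case $a\tau\le2c(O)$, and likewise $b\tau'\le2c(O)$.

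Take the pair $(A,B)$ and the number $t$ guaranteed by Lemma~\ref{lem:three}. A pair of type (ii) is balanced and costs at most $t(a\tau+b\tau')\le4t\,c(O)$. A pair of type (i) costs at most $4c(O)$. Since $O$ has at least $\max\{a,b\}$ workers on each side, such a pair could be balanced with workers of $O$. The cheapest way to balance it therefore adds at most $c(O)$.

In both cases, Step~3 forms a balanced $X$ with $c(X)\le5t\,c(O)$ and $h(X)\ge t\eta\,g(O)/(8K^2)$. The extracted set $Y\subseteq X$ satisfies
\[
g(Y)-c(Y)\ge t\Big(\frac{\eta\,g(O)}{64K^2}-5c(O)\Big)=5t\big(\gamma g(O)-c(O)\big)\ge\gamma g(O)-c(O),
\]
where the last step uses $\gamma g(O)>c(O)$ and $t\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We first construct an initial fair policy. Place half-open intervals of lengths $r_u$ consecutively in $[0,k)$, draw $\xi$ uniformly from $[0,1)$, and select the workers whose intervals meet $\xi+\mathbb Z$. This policy has marginals $\br$, and its support $\mathcal C_0\subseteq\N_k$ has at most $n+1$ sets.

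For $U>0$, consider the following system in the variables $(w,\lambda)$:
\begin{equation}\label{eq:dual}
\lambda\ge0,\qquad w-\br^{\mathsf T}\lambda\le U,\qquad w\ge f(S)+\lambda(S)\quad\forall S\in\N_k .
\end{equation}
Run the ellipsoid method for rational polyhedra~\cite{GLS}. At each queried point, check the first two kinds of constraints directly. If they hold, let $S=\textsc{Price}(\lambda)$. Return the constraint of $S$ if it is violated, and otherwise abandon the run. There are polynomially many calls in total, so with high probability they all succeed.

If the run is abandoned, Theorem~\ref{thm:price} gives $w\ge\gamma f(O)+\lambda(O)$ for all $O\in\N_k$. Averaging over an optimal policy and using $\lambda\ge0$ yields $U\ge w-\br^{\mathsf T}\lambda\ge\gamma\Uopt$.

Hence, for $U<\gamma\Uopt$, every queried point is cut off. After polynomially many steps, the method certifies that~\eqref{eq:dual} is infeasible even when its last family of constraints is restricted to the generated sets $\mathcal C_U$. The program~\eqref{eq:lp} restricted to $\mathcal C_0\cup\mathcal C_U$ is feasible and bounded. By strong duality, its value exceeds $U$.

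If $\Uopt>0$, it is the value of a basic solution and so has polynomial bit length. FairLG tries all powers of two $U$ in the corresponding range, one of which lies in $[\gamma\Uopt/2,\gamma\Uopt)$. It returns a basic optimal solution of~\eqref{eq:lp} restricted to $\mathcal C_0$ and all generated sets. This solution is always a fair policy, has at most $n+1$ nonzero coordinates, and has the claimed value with high probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
\begin{proof}
Let $H=\{u:r_u>1/2\}$ and $L=\N\setminus H$, and construct $h$ by Lemma~\ref{lem:sur}. The function $\phi(S)=h(S\cap L,H)$ is nonnegative, monotone, and submodular, and $\phi(S)\ge h(H\triangle S)\ge f(S)/8$. Let $\Phi$ be its multilinear extension, and let $s=k-\sum_ur_u$.

FairCap proceeds as follows. If $s=0$, set $\bz=\mathbf0$. Otherwise, let $A$ be a greedy $\lceil s\rceil$-set for $\phi$, and set $\sigma=s/\lceil s\rceil$ and $\bz=\sigma\mathbf1_A$. Define
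\[
y_u=\max\{r_u,z_u\},\qquad y'_u=\begin{cases}\min\{y_u,1/2\},&u\in L,\\ r_u,&u\in H.\end{cases}
\]
Then $\br\le\by'\le\by$ and $\sum_uy_u\le k$. In each round, apply (F2) to $\by'$, with dummy workers bringing the sum to $k$. This policy is fair and has utility at least $F(\by')$.

We first bound $\Phi(\by)$. Draw $S^*$ from an optimal policy, whose marginals $\by^*$ satisfy $\by^*\ge\br$. Put each $u\in S^*$ in a set $R$ with probability $r_u/y_u^*$, and let $Z=S^*\setminus R$. Then $R$ has marginals $\br$, so $\E[\phi(R)]\le2\Phi(\br)$ by (F4). Also $\E|Z|\le s$.

Suppose that $s>0$. Split $Z$ into $\lceil|Z|/\lceil s\rceil\rceil$ pieces of size at most $\lceil s\rceil$. The expected number of pieces is at most $\sigma$ if $s\le1$, and at most $1+\sigma\le3\sigma$ if $s>1$. Applying (F4) to $\phi(\cdot\mid\emptyset)$ gives
\[
\E[\phi(Z)]\le\phi(\emptyset)+6\sigma\,\phi(A\mid\emptyset)\le6\Phi(\bz).
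\]
The bound $\E[\phi(Z)]\le6\Phi(\bz)$ also holds for $s=0$, when $Z$ is empty. By subadditivity and monotonicity, $\Uopt/8\le\E[\phi(S^*)]\le8\Phi(\by)$.

Now let $X$ contain each $u\in L$ with probability $2y'_u\ge y_u$ and each $u\in H$ with probability $2(1-r_u)\ge2\delta$, all independently. For an independent uniformly random set $M$, the set $H\triangle(X\cap M)$ has independent coordinates with marginals $\by'$. By~\eqref{eq:quarter}, Lemma~\ref{lem:sur}(a), and (F4) on the side $H$,
\[
F(\by')\ge\frac14\E[h(X)]\ge\frac{2\delta}4\E[h(X\cap L,H)]\ge\frac\delta2\Phi(\by)\ge\frac{\delta}{128}\Uopt .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Regard~\eqref{eq:hard} as a function $G$ of $(\mathbf a,\mathbf b)\in[0,1]^{2d}$. Write
\[
G=\sum_ia_ib_i-\sum_iR_iT_i+\Lambda,
\]
where $R_i=\rho(a_i,2x/d)$, $T_i=\rho(b_i,2y/d)$, and $\Lambda$ is the last term of~\eqref{eq:hard}.

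\emph{Values.} Since $0\le\omega\le3/2$, we have $0\le R_i\le3x/d$ and $0\le T_i\le3y/d$. Hence $0\le\sum_iR_iT_i\le9xy/d$. Also $39xy/d\le\Lambda\le13\Gamma xy/d$. These bounds give~\eqref{eq:sand}.

On a typical set, $R_i=3x/d-a_i$ and $T_i=3y/d-b_i$. Therefore
\[
\sum_i(a_ib_i-R_iT_i)=\frac{3x(y-1)+3y(x-1)-9xy}{d}\le0 .
\]
We take $f_0$ to be this expression plus $\Lambda$.

\emph{Derivatives of $\rho$.} Let subscripts denote partial derivatives, and put $z=a/P$. Then
\[
\rho_1=\omega'(z)\in[-1,0],\qquad \rho_2=\omega(z)-z\omega'(z)\in[0,3/2].
\]
For $z\notin\{1,2\}$, the second derivative $\omega''(z)$ is the indicator of $1<z<2$, so
\[
\rho_{11}=\frac{\omega''(z)}P\ge0,\qquad \rho_{22}=\frac{z^2\omega''(z)}P\ge0,\qquad \rho_{12}=-\frac{z\omega''(z)}P\ge-\frac2P .
\]
Write $[\cdot]$ for an indicator. For all indices $s,t$, equal or not, the chain rule with $P=2x/d$ gives
\begin{align}
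\partial_{a_s}R_i&=[i=s]\rho_1+\frac2d\rho_2,\label{eq:d1}\\
\partial_{a_s}\partial_{a_t}R_i&=[i=s=t]\rho_{11}+\frac2d\big([i=s]+[i=t]\big)\rho_{12}+\frac4{d^2}\rho_{22}
\ \ge\ -\frac2x\big([i=s]+[i=t]\big).\label{eq:d2}
\end{align}
The same formulas hold for $T_i$, with $\mathbf b$ and $y$ in place of $\mathbf a$ and $x$.

\emph{Two coordinates on the same side.} We have $\partial_x^2\Lambda=-13y/(dx)$. By~\eqref{eq:d2} and $0\le T_i\le3y/d$,
\[
\partial_{a_s}\partial_{a_t}G\le\frac4x\cdot\frac{3y}d-\frac{13y}{dx}=-\frac{y}{dx}<0 .
\]
Symmetrically, $\partial_{b_s}\partial_{b_t}G\le-x/(dy)<0$.

\emph{Coordinates on opposite sides.} Expand $\sum_i\partial_{a_s}R_i\,\partial_{b_t}T_i$ by~\eqref{eq:d1}. The products of a $\rho_1$ with a $\rho_2$ are nonpositive, so the sum is at most $[s=t]+d(3/d)^2$. Moreover, $\partial_x\partial_y\Lambda=\frac{13}d(\Gamma-\ln x-\ln y-2)\ge13/d$. Hence
\[
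\partial_{a_s}\partial_{b_t}G\ge[s=t]-\Big([s=t]+\frac9d\Big)+\frac{13}d=\frac4d>0 .
\]

These inequalities hold outside finitely many hyperplanes, and $\nabla G$ is Lipschitz on the cube. By integration and continuity, the corresponding second differences of $G$ have the same signs everywhere. Adding a worker to $S$ either increases one $a_i$ or decreases one $b_i$. Thus every second difference of $f$ with respect to two distinct workers is negative, and $f$ is submodular.
\end{proof}

\textbf{Remark:} The bounds above make each such second difference at most $-n^{-3}$. Rounding all values up to multiples of $n^{-4}$ therefore preserves submodularity and makes the instance rational. One may also reset $f(\emptyset)$ to zero, as is assumed in~\cite{LLJ}, because this only increases the marginal gains at the empty set. Neither change reveals the partitions, and together they add at most $n^{-4}$ to the bound in Theorem~\ref{thm:hard}.

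\subsection{Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:tight}}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Each set $(H\setminus H_i)\cup L_i$ has size $k$ and has $a_i=b_i=1$. Its utility is at least one by~\eqref{eq:sand}. The uniform distribution on these $d$ sets is fair, so $\Uopt\ge1$.

Fix a set $S$ independently of the partitions. The count $|H_i\setminus S|$ is hypergeometric with mean $p(y-1)\le py$, and $b_i>2y/d$ means that this count exceeds $2py$. By the Chernoff bound for sampling without replacement, this has probability at most $e^{-py/3}\le e^{-p/3}$. Likewise, $a_i>2x/d$ has probability at most $e^{-dpx/3}\le e^{-p/3}$. So $S$ is atypical with probability at most $2de^{-p/3}$.

Fix the algorithm's random bits and answer its first $Q$ queries by $f_0$. The resulting queries and output do not depend on the partitions. If they are all typical, Lemma~\ref{lem:hard} shows that this run coincides with the run on $f$. Hence the output of the true run is atypical with probability at most $2d(Q+1)e^{-p/3}$.

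For the true output $S$, the two hypotheses give
\[
\sum_ia_ib_i\le x-1\le\frac{2k}{d^2p}<4,\qquad \E[y]=1+\frac{\E|H\setminus S|}{dp}\le3 .
\]
By Lemma~\ref{lem:hard}, $f(S)\le65\Gamma y/d+4\,[S\text{ is atypical}]$. Taking expectations proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Theorems~\ref{thm:main} and~\ref{thm:cap} give the algorithmic bounds. For the converse, let
\[
p=\lceil\ln^2n\rceil,\qquad d=\Big\lfloor\min\Big\{\Big(\frac n{2p}\Big)^{1/3},\ \Big(\frac k{2p}\Big)^{1/2},\ \frac1\delta\Big\}\Big\rfloor ,
\]
where $1/0=\infty$. If $d<2$, the claimed ratio is at least $1/\mathrm{polylog}(n)$, and there is nothing to prove. Otherwise, the instances~\eqref{eq:param} have at most $n$ workers, budget at most $k$, and requirements at most $1-\delta$.

A set drawn from a fair policy satisfies the hypotheses of Theorem~\ref{thm:hard}. For $Q=\mathrm{poly}(n)$, the second term of that theorem is $n^{-\Omega(\log n)}$. So for some choice of the partitions, the expected utility is $O(\log d/d)\,\Uopt$. This proves the first assertion. Taking $k=n$ and $\delta=0$ gives $d=\Theta(n^{1/3}\log^{-2/3}n)$ and the bound $O(n^{-1/3}\log^{5/3}n)$.
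\end{proof}

\end{document}
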